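# Short proofs of the one-step and convergence theorems for modular Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two theorems on which Agliari, Akter, Alessandrelli and Fachechi base their pattern reconstruction scheme. The first gives the overlaps of a modular Hebbian network after one update. We prove it in full from two second-moment bounds, without separating condensed from non-condensed patterns. The second states that the dreaming iteration takes the Hebbian matrix to the projector on the span of the patterns. We reduce it to two scalar identities, which give a necessary and sufficient condition for convergence and improve the error from $\mathcal O(\log k/k)$ to $\mathcal O(1/k)$. This condition shows that the published statement fails for certain large step sizes. We give a counterexample, and our proof covers every case in which the statement is true.

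## 1 Introduction

Associative memories of Hopfield type [11] store binary patterns as attractors of a neural dynamics. The same storage rule also stabilizes mixtures of the patterns; see [8] for the classical picture and [10] for rigorous results. The modular networks of [2, 3] make use of these mixtures: several Hebbian modules receive the same mixed input, and a repulsive coupling drives them towards different constituents. The outputs are then tested against the projector on the span of the patterns. This projector is computed from the Hebbian matrix by the dreaming iteration of [9], a descendant of the unlearning rule of [12]. The same scheme has been applied to federated learning [5].

Agliari, Akter, Alessandrelli and Fachechi [1] support the scheme with two theorems, one for each stage, and we treat both.

Their Theorem 1 computes the overlaps after one update at low storage. Its proof first establishes limit theorems for the individual magnetizations. It then splits each sum over patterns into a signal block and a noise block, and analyzes the blocks separately. We instead regard the whole magnetization vector as an average of independent vectors. Its variance controls all patterns at once, and a single computation gives every case of the theorem.

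Their Theorem 2 concerns the convergence of the dreaming iteration. Its proof, which refines that of [9], expands inverse matrices in Neumann series, derives a priori norm bounds, and estimates a double remainder sum through digamma functions. We follow one eigenvalue and obtain a telescoping inequality. We know of no proofs of these theorems other than those just described.

Several ingredients are borrowed. Isolating the contribution of the updated site is standard in signal-to-noise analysis, and both this step and our final symmetrization appear in [1]. Reduction to eigenvalues is a classical way to study Newton–Schulz iterations for generalized inverses and projectors (see [7] for these iterations), and dreaming is a relaxed iteration of this kind. The reduction was applied to the continuous dreaming flow in [4, Lemma 1] and [1, Prop. 6]. Passing to reciprocals is the scalar form of the matrix inversion in [1, 9].

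Sec. 2 fixes the notation, Secs. 3 and 4 state the results, and Appendices A and B contain the proofs. Neither theorem relies on a cited result.

## 2 The modular network and the dreaming iteration

Let $\boldsymbol\Xi\in\{-1,+1\}^{N\times K}$ have columns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^K$, called patterns, and rows $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. The patterns are *Rademacher* if all entries are independent and uniform. The Hebbian matrix and the correlation matrix are

$$\boldsymbol J^H=\tfrac1N\boldsymbol\Xi\boldsymbol\Xi^T,\qquad \boldsymbol C=\tfrac1N\boldsymbol\Xi^T\boldsymbol\Xi .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The network has $L$ modules, with states $\boldsymbol\sigma^a\in\{-1,+1\}^N$ and magnetization vectors $\boldsymbol m^a=\frac1N\sum_j\boldsymbol\xi_j\sigma^a_j\in\mathbb R^K$. Since $(\boldsymbol J^H\boldsymbol\sigma^a)_i=\boldsymbol\xi_i\cdot\boldsymbol m^a$, the effective field of [1, Eqs. (2.3)–(2.5)] is

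$$\hat h_i^b=\boldsymbol\xi_i\cdot\boldsymbol m^b-\lambda\sum_{a\ne b}(\boldsymbol m^a\cdot\boldsymbol m^b)(\boldsymbol\xi_i\cdot\boldsymbol m^a)+Hh_i^b. \tag{2.1}$$

Here $\lambda$ is the coupling between modules and $H\boldsymbol h^b$ is the external field. At temperature $T>0$, one update sets $\sigma_i^b(1)=\operatorname{sign}[\tanh(\hat h_i^b/T)+u_i^b]$. The field is evaluated at time $0$, and the $u_i^b$ are independent and uniform on $[-1,1]$. After averaging over the $u_i^b$, the overlap of the updated module with a target $\boldsymbol y\in\{-1,+1\}^N$ is

$$\bar q^{\,b}(\boldsymbol y)=\frac1N\sum_{i=1}^N y_i\tanh(\hat h_i^b/T). \tag{2.2}$$

For the second stage the patterns are assumed linearly independent, so that the orthogonal projector on their span is $\boldsymbol J^K=\frac1N\boldsymbol\Xi\boldsymbol C^{-1}\boldsymbol\Xi^T$. Given a step size $\varepsilon>0$, the dreaming iteration is

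$$\boldsymbol J(0)=\boldsymbol J^H,\qquad \boldsymbol J(k+1)=\boldsymbol J(k)+\frac{\boldsymbol J(k)-\boldsymbol J(k)^2}{t_k},\qquad t_k=k+\frac1\varepsilon . \tag{2.3}$$

In [1] the same sequence is written $\boldsymbol J(k)=\frac1N\boldsymbol\Xi\boldsymbol G(k)\boldsymbol\Xi^T$, where $\boldsymbol G(0)=\mathbf 1_K$ and $\boldsymbol G(k+1)=\boldsymbol G(k)+[\boldsymbol G(k)-\boldsymbol G(k)\boldsymbol C\boldsymbol G(k)]/t_k$.

## 3 Signal-to-noise analysis by second moments

In a pattern, as in a mixture of patterns, the spin at site $j$ is a function of the row $\boldsymbol\xi_j$ alone. The only estimate we need holds for all such states.

**Proposition 1** *Let the patterns be Rademacher, and let $f:\{-1,+1\}^K\to\{-1,+1\}$ be any function. Put $\boldsymbol m=\frac1N\sum_j\boldsymbol\xi_jf(\boldsymbol\xi_j)$ and $\boldsymbol c=\mathbb E\boldsymbol m$. Then*

$$\mathbb E|\boldsymbol m-\boldsymbol c|^2\le\frac KN,\qquad \mathbb E\big(\boldsymbol\xi_1\cdot(\boldsymbol m-\boldsymbol c)\big)^2\le\frac KN+\frac{K^2}{N^2}.$$

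When $K/N\to0$, each magnetization vector in (2.1) can therefore be replaced by its mean. To state the outcome, fix an odd integer $M$ and sets $I\subseteq\mathcal S_M\subseteq\{1,\dots,K\}$, with $|\mathcal S_M|=M$ and $|I|=D\le L-1$. Write $I=\{\nu_1,\dots,\nu_D\}$, allowing $D=0$, and put

$$\boldsymbol\sigma_M=\operatorname{sign}\Big(\sum_{\mu\in\mathcal S_M}\boldsymbol\xi^\mu\Big),\qquad \mathcal C_M=\frac1{2^{M-1}}\binom{M-1}{(M-1)/2}.$$

This is the constant computed in [1, App. B]; the upper entry $M$ of the binomial coefficient in [1, Prop. 1] is a misprint. Let $X$ be a sum of $M$ independent uniform signs, let $Y$ be the sum of the first $D$ of them, and define

$$U=|X|,\qquad V=\operatorname{sign}(X)\,Y,$$

$$A_\infty=1-\lambda(L-D-1)M\mathcal C_M^2,\qquad A=H+A_\infty\mathcal C_MU-\lambda\mathcal C_MV .$$

**Theorem 1 (One-step overlaps)** *Let the patterns be Rademacher. Prepare the network in $\boldsymbol\sigma^a(0)=\boldsymbol\xi^{\nu_a}$ for $a\le D$ and $\boldsymbol\sigma^a(0)=\boldsymbol\sigma_M$ for $a>D$, with external fields $\boldsymbol h^a=\boldsymbol\sigma_M$. Let $N\to\infty$ with $K/N\to0$ and with $L,M,D,\lambda,H,T$ fixed. Then, for every $b>D$,*

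$$\lim_{N\to\infty}\mathbb E\,\bar q^{\,b}(\boldsymbol\sigma_M)=\mathbb E\tanh(A/T), \tag{3.1}$$

$$\lim_{N\to\infty}\mathbb E\,\bar q^{\,b}(\boldsymbol\xi^\mu)=
\begin{cases}
0, & \mu\notin\mathcal S_M,\\[2pt]
\mathbb E\big[\frac VD\tanh(A/T)\big], & \mu\in I,\\[2pt]
\mathbb E\big[\frac{U-V}{M-D}\tanh(A/T)\big], & \mu\in\mathcal S_M\setminus I.
\end{cases} \tag{3.2}$$

**Remark 1** This contains all of [1, Thm. 1]. For $D=0$ we have $V=0$, and (3.1) and (3.2) become Eqs. (3.3) and (3.5) there. For $D>0$, formula (3.2) is Eq. (3.4) there.

The proofs of Prop. 1 and Thm. 1 are in Appendix A.

## 4 From the Hebbian matrix to the projector

Theorem 2 of [1] asserts that $\boldsymbol J(k)\to\boldsymbol J^K$ whenever

$$0<\varepsilon<\varepsilon_c=\frac1{\|\boldsymbol C\|-1},$$

where we read $\varepsilon_c=\infty$ if $\|\boldsymbol C\|=1$. The exact criterion is that the nonzero eigenvalues of $\boldsymbol J^H$ stay positive during the first *two* steps. The bound $\varepsilon<\varepsilon_c$ expresses positivity after the first.

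**Theorem 2 (Convergence)** *Let the patterns be linearly independent and let $\varepsilon>0$. Then $\|\boldsymbol J(k)-\boldsymbol J^K\|\to0$ if and only if $\varepsilon<\varepsilon_c$ and*

$$\gamma+\varepsilon\gamma(1-\gamma)<2+\frac1\varepsilon\qquad\text{for every eigenvalue }\gamma\text{ of }\boldsymbol C. \tag{4.1}$$

*In that case $\|\boldsymbol J(k)-\boldsymbol J^K\|=\mathcal O(1/k)$.*

The rate, given explicitly in (B.2), removes the logarithm from the bound of [1, Prop. 2]. Condition (4.1) can fail only when $\|\boldsymbol C\|$ is close to $1$ and the step is large, as the next result shows.

**Corollary 1** *Let the patterns be linearly independent and let $0<\varepsilon<\varepsilon_c$. Then $\boldsymbol J(k)\to\boldsymbol J^K$ under either of the following conditions:*

*i) $\varepsilon<3+2\sqrt3$, which is automatic if $\|\boldsymbol C\|\ge2/\sqrt3$;*

*ii) $\varepsilon\|\boldsymbol C-\mathbf 1_K\|<1$, which is automatic if the extreme eigenvalues of $\boldsymbol C$ satisfy $\gamma_{\min}+\gamma_{\max}\ge2$.*

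**Remark 2** Take Rademacher patterns from one infinite array, with $K\le N$ and $K/N\to\alpha\in(0,1]$. The Bai–Yin theorem [6] states that $\gamma_{\min}\to(1-\sqrt\alpha)^2$ and $\gamma_{\max}\to(1+\sqrt\alpha)^2$ almost surely. These limits sum to $2+2\alpha>2$. At positive load, [1, Thm. 2] therefore holds exactly as printed, almost surely for all large $N$.

In general, however, (4.1) cannot be omitted, even for typical patterns.

**Proposition 2**

*i) For $N=11$ and $K=3$ there are linearly independent patterns with $\varepsilon_c=11$ for which the iteration with $\varepsilon=10$ does not converge to $\boldsymbol J^K$.*

*ii) For $K=3$ Rademacher patterns and $N\to\infty$, with probability at least $\frac12-o(1)$ convergence to $\boldsymbol J^K$ fails for some $\varepsilon\in(0,\varepsilon_c)$.*

**Remark 3** The gap in [1] lies in Remark 5 there. It claims that the inequality $\|\boldsymbol C\boldsymbol G(k)\|<t_{k+1}$ holds for all $k$ once it holds for $k=0$. In the example of Prop. 2 i), it holds for $k=0$ and fails for $k=1$.

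The proofs for this section are in Appendix B.

## 5 Conclusions and outlook

The one-step formulas of [1] follow from the variance of an average of independent vectors. Since Prop. 1 allows any function of a row, it also applies to inputs such as weighted mixtures. The outcome of the dreaming iteration is decided by its first two steps. In applications, replacing $\|\boldsymbol C\|-1$ by $\|\boldsymbol C-\mathbf 1_K\|$ in the published step-size bound guarantees convergence for every independent family of patterns, at rate $\mathcal O(1/k)$.

## A One-step overlaps: proofs

**Proof of Prop. 1** The vectors $\boldsymbol z_j=\boldsymbol\xi_jf(\boldsymbol\xi_j)-\boldsymbol c$ are independent and centered, with $\mathbb E|\boldsymbol z_j|^2=K-|\boldsymbol c|^2\le K$. Since $\boldsymbol m-\boldsymbol c=\frac1N\sum_j\boldsymbol z_j$, the first bound follows.

The scalars $\boldsymbol\xi_1\cdot\boldsymbol z_j$ are orthogonal in $L^2$, because for $j<l$ the centered vector $\boldsymbol z_l$ is independent of $(\boldsymbol\xi_1,\boldsymbol z_j)$. For $j\ge2$, averaging over $\boldsymbol\xi_1$ gives $\mathbb E(\boldsymbol\xi_1\cdot\boldsymbol z_j)^2=\mathbb E|\boldsymbol z_j|^2\le K$. For $j=1$, Cauchy–Schwarz gives $\mathbb E(\boldsymbol\xi_1\cdot\boldsymbol z_1)^2\le K^2$. Summing and dividing by $N^2$ gives the second bound. □

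**Proof of Thm. 1** Realize $X=\sum_{\mu\in\mathcal S_M}\xi_1^\mu$ and $Y=\sum_{\mu\in I}\xi_1^\mu$ on the first row, and put $s=\operatorname{sign}X$. For $\mu\notin\mathcal S_M$ we have $\mathbb E[\xi_1^\mu s]=0$. For $\mu\in\mathcal S_M$, the average of $\xi_1^\mu s$ over $\xi_1^\mu$ is $1$ if the other $M-1$ signs sum to zero, and $0$ otherwise. Hence $\mathbb E[\xi_1^\mu s]=\mathcal C_M$.

The mean $\boldsymbol c^a=\mathbb E\boldsymbol m^a$ is thus $\mathcal C_M$ times the indicator vector of $\mathcal S_M$ for $a>D$. For $a\le D$ it is the $\nu_a$-th unit vector. So, for $b>D$,

$$(\boldsymbol\xi_1\cdot\boldsymbol c^a,\ \boldsymbol c^a\cdot\boldsymbol c^b)=
\begin{cases}(\xi_1^{\nu_a},\ \mathcal C_M), & a\le D,\\ (\mathcal C_MX,\ M\mathcal C_M^2), & a>D.\end{cases}$$

These quantities and the norms $|\boldsymbol c^a|$ are bounded uniformly in $N$. By Prop. 1, both $\boldsymbol\xi_1\cdot\boldsymbol m^a-\boldsymbol\xi_1\cdot\boldsymbol c^a$ and $\boldsymbol m^a\cdot\boldsymbol m^b-\boldsymbol c^a\cdot\boldsymbol c^b$ tend to zero in probability. Substituting in (2.1), and writing $o_P(1)$ for a term that tends to zero in probability, we get

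$$\hat h_1^b=A_\infty\mathcal C_MX-\lambda\mathcal C_MY+Hs+o_P(1)=sA+o_P(1).$$

For $\boldsymbol y=\boldsymbol\sigma_M$ or $\boldsymbol y=\boldsymbol\xi^\mu$, the $N$ terms of (2.2) have the same law. Since $\tanh$ is bounded, Lipschitz and odd,

$$\mathbb E\,\bar q^{\,b}(\boldsymbol y)=\mathbb E\big[y_1\tanh(\hat h_1^b/T)\big]=\mathbb E\big[y_1s\tanh(A/T)\big]+o(1).$$

Taking $y_1=s$ gives (3.1). Now take $y_1=\xi_1^\mu$. If $\mu\notin\mathcal S_M$, the last expectation vanishes by independence. Otherwise, note that $(s,A)$ is unchanged by permuting the coordinates within $I$ or within $\mathcal S_M\setminus I$. We may therefore replace $\xi_1^\mu s$ by its average over the class of $\mu$, which is $V/D$ or $(U-V)/(M-D)$ respectively. This is (3.2). □

## B Convergence to the projector: proofs

**Proof of Thm. 2** Each $\boldsymbol J(k)$ is a polynomial in $\boldsymbol J^H$ without constant term, so it vanishes on $\ker\boldsymbol J^H$, as does $\boldsymbol J^K$. On the orthogonal complement, $\boldsymbol J^K$ is the identity and $\boldsymbol J^H$ has the same eigenvalues $\gamma>0$ as $\boldsymbol C$. Thus $\|\boldsymbol J(k)-\boldsymbol J^K\|=\max_\gamma|1-x_k|$, where $x_0=\gamma$ and $x_{k+1}=x_k+x_k(1-x_k)/t_k$. This recursion factors in two ways:

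$$x_{k+1}=x_k\,\frac{t_{k+1}-x_k}{t_k},\qquad 1-x_{k+1}=(1-x_k)\,\frac{t_k-x_k}{t_k}. \tag{B.1}$$

The two conditions of the theorem say that $x_0<t_1$ and $x_1<t_2$ for every $\gamma$. By the first identity, this is equivalent to $x_1,x_2>0$. The same identity shows that a nonpositive term is followed only by nonpositive terms, so the conditions are necessary.

Suppose they hold, and note that $t_k>1$ for $k\ge1$. If $x_1\ge1$, then $x_2\le x_1$. If $x_1<1$, the second identity gives $x_2<1$. In both cases $0<x_2<t_2$.

Whenever $0<x_k<t_k$, the second identity places $x_{k+1}$ between $x_k$ and $1$. By induction, every $x_k$ with $k\ge2$ lies between $x_2$ and $1$, and hence in $(0,t_k)$. Dividing the second identity by the first gives

$$\Big|\frac1{x_{k+1}}-1\Big|=\frac{t_k-x_k}{t_{k+1}-x_k}\,\Big|\frac1{x_k}-1\Big|\le\frac{t_k}{t_{k+1}}\,\Big|\frac1{x_k}-1\Big|\qquad(k\ge2).$$

The factors $t_k/t_{k+1}$ telescope. Multiplying by $x_k\le\max(x_2,1)$, we conclude that

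$$|1-x_k|\le\Big(\max\Big(x_2,\frac1{x_2}\Big)-1\Big)\frac{1+2\varepsilon}{1+k\varepsilon}\qquad(k\ge2). \tag{B.2}$$

This proves both convergence and the rate. □

**Proof of Cor. 1** We check (4.1), that is, $x_1=\gamma(1+\varepsilon(1-\gamma))<2+1/\varepsilon$.

i) Maximizing over $\gamma$ gives $x_1\le(1+\varepsilon)^2/(4\varepsilon)$. This is less than $2+1/\varepsilon$ exactly when $\varepsilon^2-6\varepsilon-3<0$, that is, when $\varepsilon<3+2\sqrt3$. If $\|\boldsymbol C\|\ge2/\sqrt3$, then $\varepsilon_c\le3+2\sqrt3$.

ii) Here $\varepsilon|1-\gamma|<1$. For $\gamma\ge1$ this gives $x_1\le\gamma<1+1/\varepsilon$, and for $\gamma<1$ it gives $x_1<2\gamma<2$. If $\gamma_{\min}+\gamma_{\max}\ge2$, then $\|\boldsymbol C-\mathbf 1_K\|=\|\boldsymbol C\|-1$. □

**Proof of Prop. 2** i) Let $\boldsymbol\Xi$ have two rows equal to $(1,1,1)$ and three copies of each of the rows $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$. All off-diagonal entries of $\boldsymbol C$ equal $-1/11$. Its eigenvalues are therefore $12/11$, $12/11$ and $9/11$, and $\varepsilon_c=11$. For $\varepsilon=10$ and $\gamma=9/11$,

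$$x_1=\frac9{11}\cdot\frac{31}{11}=\frac{279}{121}>\frac{21}{10}=2+\frac1\varepsilon ,$$

so (4.1) fails.

ii) By the central limit theorem, $\sqrt N(\boldsymbol C-\mathbf 1_3)$ converges in law to a symmetric matrix $\boldsymbol W$ with zero diagonal and independent standard Gaussian entries above it. In particular, $\boldsymbol C$ is invertible and $\varepsilon_c$ is finite with probability tending to one.

Let $w_+>0$ and $-w_-<0$ be the extreme eigenvalues of $\boldsymbol W$. Since $\operatorname{Tr}\boldsymbol W=0$ and $\det\boldsymbol W=2W_{12}W_{13}W_{23}\ne0$ almost surely, we have $w_-\ne w_+$ almost surely. The symmetry $\boldsymbol W\mapsto-\boldsymbol W$ then gives $P(w_->w_+)=\frac12$.

Put $\delta_+=\gamma_{\max}-1$ and $\delta_-=1-\gamma_{\min}$. At $\varepsilon=\varepsilon_c=1/\delta_+$ and $\gamma=\gamma_{\min}$,

$$x_1-t_2=(1-\delta_-)\Big(1+\frac{\delta_-}{\delta_+}\Big)-2-\delta_+ ,$$

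which converges in law to $w_-/w_+-1$. It is therefore positive with probability tending to $\frac12$. On that event, by continuity, (4.1) also fails for $\varepsilon$ slightly below $\varepsilon_c$. □
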